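# On the Speed Limit of Graduated Non-Convexity in Outlier-Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

*Iteratively reweighted least-squares (IRLS) with graduated non-convexity (GNC) needs a schedule for its smoothing parameter. For the $\ell_p$-loss, Peng, Kümmerle and Vidal proposed the superlinear schedule $\epsilon_{t+1}=\beta\epsilon_t^{2-p}$. We ask whether one can go faster, and answer the question for Gaussian regression with a constant fraction of random outliers among $m$ samples. For every $p\in[0,1)$, the order $2-p$ is the largest possible: any higher order keeps the iterates a constant distance from the ground truth for $m^{\Omega(1)}$ iterations. At order $2-p$, every $\beta>0$ works if $p>0$. At $p=0$ there is a phase transition at an explicit constant $\beta_c$, and the method stalls below it. Whenever $\beta$ is admissible and the outlier rate is at most one half, a warm-up of constant length leads to accuracy $\delta$ in $\log_{2-p}\log(1/\delta)+O(1)$ iterations. Unlike earlier guarantees, this count does not depend on $m$ or on the smallest outlier. In the large-sample limit, losses such as Geman-McClure and smoothed truncated least-squares cannot exceed order two either.*

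> *... GNC may fail under ... poor schedule tuning where $\mu$ decreases too rapidly.*
>
> Zhao et al. [8]

## 1. Introduction

### 1.1. The Scheduling Problem

We want to recover $x^*\in\mathbb R^n$ from samples $(a_i,y_i)$, $i=1,\dots,m$, only some of which satisfy $y_i=a_i^\top x^*$. Fix $p\in[0,1)$ and write $q:=2-p$. Up to a common factor in the weights, the method GNC-IRLS$_p$ of [1] iterates

$$x_{t+1}=\operatorname*{argmin}_{x}\sum_{i=1}^m \varphi\Big(\frac{|a_i^\top x_t-y_i|}{\epsilon_t}\Big)(a_i^\top x-y_i)^2,\qquad \varphi(u):=\max\{u,1\}^{-q}. \tag{1}$$

The positive non-increasing sequence $\{\epsilon_t\}$ is the *GNC schedule*. Unless stated otherwise, $x_0$ is the least-squares estimate.

A faster schedule promises fewer iterations. The usual choice shrinks $\epsilon_t$ by a fixed factor [6, 7], whereas [1] takes $\epsilon_{t+1}=\beta\epsilon_t^{q}$ and recommends $p=0$, $\beta=0.8$. Could the exponent be larger? How small may $\beta$ be? We study these questions for the regression analogue of the random mismatches used in the registration experiments of [1].

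**Problem 1** (Regression with Random Outliers). The samples are i.i.d. with $a_i\sim\mathcal N(0,I_n)$. With probability $1-\eta$, sample $i$ is an inlier and $y_i=a_i^\top x^*$. Otherwise it is an outlier and $y_i\sim\mathcal N(0,\sigma^2)$ independently of $a_i$. Put

$$\theta:=\|x^*\|,\qquad \lambda:=\frac{\eta}{1-\eta},\qquad \tau_*:=\sqrt{\sigma^2+\theta^2}.$$

The parameters $\eta\in(0,1)$ and $\theta,\sigma>0$, as well as the schedule, are fixed. *With high probability* (w.h.p.) means with probability tending to one as $m\to\infty$, uniformly over $n\le m^{1/10}$. Every iteration uses the same samples.

### 1.2. Schedules and Rates in Vision & Optimization

**Rates That Depend on the Smallest Outlier.** For $p=1$, IRLS has global linear rates [2, 3, 5]. For $p<1$, it has local rates of order $2-p$ [2, 4], in a neighborhood governed by the smallest outlier residual $r_{\min}$. The closest result to ours is [1, Thm 2], which justifies the superlinear schedule when $\beta\gtrsim r_{\min}^{p-1}$.

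In Problem 1, however, $r_{\min}$ is of order $1/m$. These superlinear guarantees therefore begin only at distance $O(1/m)$ from $x^*$, and reaching that distance at a linear rate costs order $\log m$ iterations. They do not cover a fixed $\beta$.

**Schedules That Fail.** Overly fast smoothing is a recognized cause of failure in experiments [2, 8]. It is also known that IRLS can be trapped when started at a competing model [3], and that a standard rule for $p=1$ fails on specially built instances [9]. We know of no result that locates the boundary between successful and unsuccessful schedules, as Hajek [10] did for simulated annealing.

**Related Analyses.** For mixtures of linear regressions, superlinear rates are known for trimming [11] and, with fresh samples at each step, for alternating minimization [12, 13]. Those methods have no schedule. We borrow the comparison of sample and population iterations from [14], and the idea of keeping the error proportional to $\epsilon_t$ from [1, 3].

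### 1.3. Our Contribution

- In Section 2, we reduce the population version of (1) to a scalar recursion. It shows that outliers both *pull* the iterate and exert a *drag* on it.
- In Section 3, we prove convergence of order $2-p$ with constants independent of $m$ and $r_{\min}$ (Theorem 1). We then show that neither the order nor, at $p=0$, the constant of our schedules can be improved (Theorem 2).
- In Section 4, we compute the critical constant for other losses, including the truncated least-squares majorizer of [1] (Theorem 3).

## 2. GNC-IRLS$_p$: Pull & Drag

Given $x$ and $\epsilon$, let $z=x-x^*$, $s_i=a_i^\top x-y_i$ and $w_i=\varphi(|s_i|/\epsilon)$. Summing over inliers or outliers, define

$$\hat H_{\rm in}=\frac1m\sum_{\rm in}w_ia_ia_i^\top,\qquad \hat H_{\rm out}=\frac1m\sum_{\rm out}w_ia_ia_i^\top,\qquad \hat b=\frac1m\sum_{\rm out}w_is_ia_i .$$

Put $\hat H=\hat H_{\rm in}+\hat H_{\rm out}$ and $e_i=y_i-a_i^\top x^*$. By the normal equations, the next error $z^+$ satisfies

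$$\hat H z^+=\frac1m\sum_{\rm out}w_ie_ia_i=\hat H_{\rm out}z-\hat b. \tag{2}$$

The *population step* replaces these quantities by their expectations $H_{\rm in},H_{\rm out},H,b$. For $g\sim\mathcal N(0,1)$, set

$$D(u):=\mathbb E[\varphi(u|g|)g^2],\qquad D_0(u):=\mathbb E[\varphi(u|g|)].$$

**Lemma 1** (Scalar Recursion). *For $r\in(0,\theta)$, the population step maps $(1-r/\theta)x^*$ to $(1-r^+/\theta)x^*$, where*

$$r^+=\frac{\lambda Pr+\lambda Q}{D(r/\epsilon)+\lambda P}\in(0,\theta). \tag{3}$$

*Here, with $\tau^2=\sigma^2+(\theta-r)^2$,*

$$P=\frac{\sigma^2D_0(\tau/\epsilon)+(\theta-r)^2D(\tau/\epsilon)}{\tau^2},\qquad Q=(\theta-r)D(\tau/\epsilon).$$

Let $r_t$ follow (3) from the population least-squares error $r_0=\eta\theta$, and write $\bar x_t=(1-r_t/\theta)x^*$.

The *pull* $Q$ has size $\epsilon^{q}$ and biases the estimate away from $x^*$. The *drag* $P$ has the larger size $\epsilon$. It comes from outliers that happen to fit the current iterate to within about $\epsilon$. These receive nearly full weight and resist any move.

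**Lemma 2** (Two Limits on a Step). *For $r\in(0,\theta)$ and bounded $\epsilon$, there are constants $C,c>0$ such that (i) $|r^+-r|\le C\epsilon^{(q-1)/2}$ and (ii) $r^+\ge c\,r^q$.*

By (i), a fast schedule can move the iterate only a limited total distance. By (ii), the distance still to be covered cannot shrink arbitrarily fast.

## 3. The Speed Limit for Robust Regression

Our positive result needs the $\ell_p$-objective to have no barrier between the least-squares estimate and $x^*$.

**Assumption 1.** For all $r\in[0,\eta\theta]$, we have $\Gamma(r):=\lambda(\theta-r)\,r^{q-1}\big(\sigma^2+(\theta-r)^2\big)^{-q/2}<1$.

This holds whenever $\eta\le1/2$, since then $\lambda\le1$ and $r\le\theta-r<\tau$. It also holds for any $\eta<1$ if $\sigma>\lambda^{1/q}\theta$.

For $p=0$ we have $D(u)=\mathbb E\min\{g^2,u^{-2}\}$, and we define

$$\boxed{\ \beta_c:=\inf_{u>0}\frac{B_0+B_1u}{u\,D(u)},\qquad B_0:=\frac{\lambda\theta}{\tau_*^2},\qquad B_1:=\frac{4\lambda\sigma^2}{\sqrt{2\pi}\,\tau_*^3}.\ } \tag{4}$$

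**Theorem 1** (Recovery). *Let Assumption 1 hold. Let $\beta>0$ if $p\in(0,1)$, and let $\beta>\beta_c$ if $p=0$. Fix a sufficiently small $\epsilon_0$ and then a sufficiently large $t_0$, both independent of $m$ and $n$. Use the schedule*

$$\epsilon_t=\epsilon_0\quad(t\le t_0),\qquad \epsilon_{t+1}=\beta\epsilon_t^{2-p}\quad(t\ge t_0). \tag{5}$$

*Then there are $C,c>0$, independent of $m$ and $n$, such that w.h.p.*

$$\|x_t-x^*\|\le C\exp\big(-c\,(2-p)^t\big)\qquad\text{for all }t\ge0. \tag{6}$$

**Theorem 2** (Stalling). *Consider a schedule with $\limsup_t\epsilon_{t+1}/\epsilon_t<1$. Suppose that*

*(a) $\sup_t\,(2-p)^{-t}\log(1/\epsilon_t)=\infty$, or*

*(b) $p=0$ and $\limsup_t\epsilon_{t+1}/\epsilon_t^2<\beta_c$.*

*Then there is $c>0$, independent of $m$ and $n$, such that w.h.p.*

$$\|x_t-x^*\|\ge c\qquad\text{for all }t\le m^{(1-p)/4}.$$

Four comments are in order.

**(i) The order.** Condition (a) covers every schedule $\epsilon_{t+1}=\beta\epsilon_t^{q'}$ with $q'>2-p$ that tends to zero. The exponent chosen in [1] is thus the largest possible.

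**(ii) The constant.** Theorem 2 concerns only the tail of the schedule, so no fixed warm-up avoids it. For $p=0$ and the schedules (5), the number of iterations needed for accuracy $1/m$ jumps from $O(\log\log m)$ to more than $m^{1/4}$ as $\beta$ falls below $\beta_c$.

**(iii) An example.** For $\theta=\sigma=1$, numerical evaluation of (4) gives $\beta_c\approx1.67\lambda$. The value $\beta=0.8$ is then below the threshold once $\eta\ge1/3$.

**(iv) The cause.** Stalling occurs even under Assumption 1, where a small *constant* $\epsilon$ would bring the iterates close to $x^*$. It therefore does not require a spurious minimum of the population objective.

### 3.1. Why Is There a Critical Constant at $p=0$?

We give the idea here and the proofs in the appendix. Let $u_t=r_t/\epsilon_t$. For $p=0$ and small $r_t,\epsilon_t$, both terms in the numerator of (3) scale as $\epsilon_t^2$, and

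$$u_{t+1}\approx \frac{G(u_t)}{\beta},\qquad G(u):=\frac{B_0+B_1u}{D(u)}. \tag{7}$$

This map has a fixed point exactly when $\beta\ge\beta_c$. Otherwise $u_t$ escapes to infinity, and since $G(u)$ grows like $u^3$, $\log u_t$ triples at each step. But $\log(1/\epsilon_t)$ only doubles, so $r_t=u_t\epsilon_t$ cannot tend to zero.

For $p>0$, the drag term carries an extra factor $\epsilon_t^{p}$ relative to the pull. A small $\epsilon_0$ then absorbs any fixed $\beta$.

### 3.2. Quadratic Rates Without a Warm-Up?

At the price of a larger $\beta$, we can drop both the warm-up and Assumption 1. The result has the form of [1, Thm 2], with the spread $\sigma$ of the outliers in place of $r_{\min}$.

**Proposition 1.** *Let $p=0$, $\beta\ge4.1\lambda/\sigma$, $\epsilon_0<1/\beta$ and $\epsilon_{t+1}=\beta\epsilon_t^2$. Then w.h.p. (6) holds simultaneously for all $x_0$ with $\|x_0-x^*\|\le\epsilon_0$.*

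## 4. Can Other Losses Go Faster?

The order $2-p$ suggests that weights decaying faster than $u^{-2}$ might allow schedules beyond order two. Such weights reduce the pull, but the drag remains of size $\epsilon$.

Let $\varphi:[0,\infty)\to[0,1]$ be continuous and non-increasing, with $\varphi(0)=1$ and $u^2\varphi(u)\to L<\infty$. Put $\Phi=2\int_0^\infty\varphi$. Define $\beta_c(\varphi)$ by the infimum in (4), using the function $D$ of this $\varphi$ and

$$B_0=\frac{L\lambda\theta}{\tau_*^2},\qquad B_1=\frac{\Phi\lambda\sigma^2}{\sqrt{2\pi}\,\tau_*^3}.$$

Then $\beta_c(\varphi)\ge B_1>0$, with equality if $L=0$.

**Theorem 3.** *Lemma 1 holds for such $\varphi$, and:*

*(i) If $\epsilon_t\to0$ and $\limsup_t\epsilon_{t+1}/\epsilon_t^2<\beta_c(\varphi)$, then $c:=\inf_tr_t>0$. For any fixed $n$ and $T$, w.h.p. $\|x_t-x^*\|\ge c/2$ for all $t\le T$.*

*(ii) If $\beta>\beta_c(\varphi)$, there are $u_*,\epsilon_*>0$ such that the update $\epsilon_{t+1}=\beta\epsilon_t^2$ preserves the conditions $r_t\le u_*\epsilon_t$ and $\epsilon_t\le\epsilon_*$.*

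For the Geman-McClure weight $(1+u^2)^{-2}$ we have $L=0$ and $\Phi=\pi/2$.

The theorem also bears on the proposal in [1, Section 6] to graduate the threshold of the truncated least-squares loss. With threshold $\epsilon_t$ and fixed $\mu$, the weights [1, Eq. (17)] are $\varphi(u)=\min\{1,((1+\mu)/u-\mu)_+\}$. The threshold can then shrink at most quadratically, with critical constant

$$\beta_c(\varphi)=\sqrt{2/\pi}\,(1+\mu)\log(1+1/\mu)\,\lambda\sigma^2/\tau_*^3 .$$

## 5. Conclusion, Limitations, and Future Work

**Conclusion.** With random outliers, the admissible speed of GNC is set by the distribution of the outliers rather than by the smallest one. The schedule of [1] has the optimal order, and its quadratic version has a sharp critical constant.

**Limitations & Future Work.** Our results are asymptotic, assume noiseless inliers, and leave the case $\beta=\beta_c$ open. We prove that stalling lasts polynomially long, not forever. Theorem 3(ii) concerns the population recursion only. The exponent in $n\le m^{1/10}$ is not optimized.

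The drag dominates because $|s|^{p-2}$ is not integrable at the origin of $\mathbb R$. It is integrable in $\mathbb R^3$, so we expect, but have not proved, that point cloud registration tolerates faster schedules.

## A. Structure of The Appendix

- Section B proves Lemmas 1 and 2 and analyzes the recursion (3).
- Section C relates the sample step to the population step.
- Section D proves Theorem 1 and Proposition 1.
- Section E proves Theorems 2 and 3.

Constants $C,c>0$ may change from line to line and never depend on $m$, $n$ or $t$. In one-step estimates they depend only on $p,\eta,\theta,\sigma$ and an upper bound on $\epsilon$. Elsewhere they may also depend on the schedule. We take $m$ large throughout.

## B. The Population Dynamics

Since $\varphi(u|g|)$ decreases in $|g|$, Chebyshev's association inequality gives $0<D\le D_0\le1$. Both functions are continuous and non-increasing. With $\Phi=2\int_0^\infty\varphi$, which equals $4$ when $p=0$, we have as $u\uparrow\infty$

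$$u^qD(u)=\mathbb E\min\{u^qg^2,|g|^p\}\uparrow\gamma_p:=\mathbb E|g|^p,\qquad uD_0(u)=\int_{\mathbb R}\varphi(|v|)\frac{e^{-v^2/2u^2}}{\sqrt{2\pi}}dv\uparrow\frac{\Phi}{\sqrt{2\pi}}. \tag{8}$$

*Proof of Lemma 1.* The matrix $H_{\rm in}$ has eigenvalue $(1-\eta)D(\|z\|/\epsilon)$ along $z$ and $(1-\eta)D_0(\|z\|/\epsilon)$ on $z^\perp$.

For an outlier, $s\sim\mathcal N(0,\tau^2)$ with $\tau^2=\sigma^2+\|x\|^2$. The vector $a-sx/\tau^2$ is independent of $s$ and has covariance $I-xx^\top/\tau^2$. Hence

$$H_{\rm out}=\eta D_0(\tau/\epsilon)\Big(I-\frac{xx^\top}{\tau^2}\Big)+\eta D(\tau/\epsilon)\frac{xx^\top}{\tau^2},\qquad b=\eta D(\tau/\epsilon)\,x. \tag{9}$$

Substituting $x=(1-r/\theta)x^*$ into the population version of (2) gives (3). Since $P\ge D(\tau/\epsilon)$, we have $Pr+Q\le P\theta$, so $0<r^+<\theta$. □

By (8), for bounded $\epsilon$,

$$c\epsilon\le P\le C\epsilon,\qquad c(\theta-r)\epsilon^q\le Q\le C\epsilon^q,\qquad D(r/\epsilon)\le C(\epsilon/r)^q. \tag{10}$$

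Moreover, when $p=0$,

$$\lambda P/\epsilon\to B_1,\qquad \lambda Q/\epsilon^2\to B_0\qquad\text{as }(r,\epsilon)\to0. \tag{11}$$

*Proof of Lemma 2.* Write $D=D(r/\epsilon)$. By (3), (10) and $D+\lambda P\ge\sqrt{\lambda PD}$,

$$|r^+-r|=\frac{|\lambda Q-rD|}{D+\lambda P}\le\frac QP+\sqrt{\frac{r^2D}{\lambda P}}\le C\epsilon^{(q-1)/2}.$$

For (ii), suppose first that $D\le\lambda P$ or $r\ge\theta/2$. Then $D\le CP$, so $r^+\ge cr\ge cr^q$. In the remaining case, $r^+\ge\lambda Q/(2D)\ge cr^q$ by (10). □

**Lemma 3** (Population Stalling). *Under the hypotheses of Theorem 2, $\inf_tr_t>0$.*

*Proof.* The schedule eventually decays geometrically, so $r_t$ converges by Lemma 2(i). Every $r_t$ is positive, so it suffices to rule out $r_t\to0$.

Suppose $r_t\to0$. Summing Lemma 2(i) over the steps from $t$ on, and iterating Lemma 2(ii), gives

$$\exp(-Cq^t)\le r_t\le C\epsilon_t^{(q-1)/2}. \tag{12}$$

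Thus $\log(1/\epsilon_t)\le Cq^t$, which contradicts (a).

Now assume (b), so $q=2$. Let $u_t=r_t/\epsilon_t$ and $\pi_t=\lambda P_t/(D(u_t)+\lambda P_t)$, where $P_t$ is the value of $P$ at $(r_t,\epsilon_t)$. By (3), (12) and (b),

$$\pi_t\le r_{t+1}/r_t\le C\epsilon_{t+1}^{1/2}/r_t\le C/u_t.$$

Also $\pi_t\le C\epsilon_t/D(u_t)$. Hence $\pi_t\le C\max\{1/K,\epsilon_t/D(K)\}$ for every $K>0$, and so $\pi_t\to0$.

Choose $\beta'<\beta_c$ with $\epsilon_{t+1}\le\beta'\epsilon_t^2$ for large $t$. By (3) and (11),

$$u_{t+1}\ge(1-o(1))\,G(u_t)/\beta'.$$

Since $G(u)\ge\beta_cu$, it follows that $u_t\to\infty$. Since also $G(u)\ge B_1u/D(u)\ge cu^3$, we then get $\log u_t\ge c3^t$ for large $t$. This contradicts $\log u_t\le\log(\theta/\epsilon_t)\le C2^t$. □

**Lemma 4** (Population Recovery). *Assume the hypotheses of Theorem 1. Let $u_*=1$ if $p>0$. If $p=0$, choose $u_*>0$ with $G(u_*)<\beta u_*$. Then $r_{t_0}\le u_*\epsilon_0$. If $p=0$, then $r_t\le u_*\epsilon_t$ for all $t\ge t_0$.*

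*Proof.* Let $\epsilon$ be small, and suppose first that $r\le u_*\epsilon$. By (10), $r^+\le C\epsilon^q/D(u_*)\le u_*\epsilon$. If $p=0$, then (11) gives the sharper bound

$$r^+\le(1+o(1))G(u_*)\epsilon^2\le u_*\beta\epsilon^2. \tag{13}$$

Next let $r\in[u_*\epsilon,\eta\theta]$. By (3), $r^+<r$ if and only if $\lambda Q<rD(r/\epsilon)$. Since $Q\le(\theta-r)\gamma_p(\epsilon/\tau)^q$, it suffices that

$$\Gamma(r)<(r/\epsilon)^qD(r/\epsilon)/\gamma_p .$$

Let $\epsilon\to0$. For $r\ge\sqrt\epsilon$, the right side tends to $1$ uniformly, while $\max\Gamma<1$. For $u_*\epsilon\le r\le\sqrt\epsilon$, the right side is bounded below, while $\Gamma(r)\to0$ uniformly. So for small $\epsilon$ we have $r^+<r$ on the whole compact interval.

By continuity, the iteration with constant $\epsilon_0$ enters $(0,u_*\epsilon_0]$ after finitely many steps, and it stays there. The last claim follows from (13). □

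## C. From Population to Sample

Let $A$ have rows $a_i^\top$, and put $M=2m^{1/20}$ and $\zeta=m^{-2/3}$.

**Lemma 5.** *W.h.p. the following hold.*

*(E1) $\|A\|+\|y\|\le C\sqrt m$ and $\max_i\|a_i\|\le M$. The least-squares estimate is within $m^{-1/3}$ of $(1-\eta)x^*$.*

*(E2) $\min_{\rm out}|e_i|\ge m^{-1.05}$ and $\frac1m\sum_{\rm out}|e_i|^{-1}\le\log^2m$.*

*(E3) For all $x\in\mathbb R^n$ and $\epsilon>0$,*

$$\|\hat H_{\rm in}-H_{\rm in}\|\le C\sqrt\zeta,\quad \|\hat H_{\rm out}-H_{\rm out}\|\le C(\sqrt{\zeta\epsilon}+\zeta),\quad \|\hat b-b\|\le C\epsilon\big(\sqrt{\zeta\epsilon^{q-1}}+\zeta\big).$$

*Proof.* (E1) follows from standard Gaussian norm bounds, together with $\|A^\top A/m-I\|=O_{\mathbb P}(\sqrt{n/m})$ and $\mathbb E\|A^\top y/m-(1-\eta)x^*\|^2=O(n/m)$.

For (E2), outliers have $e_i\sim\mathcal N(0,\tau_*^2)$, so a union bound gives the first claim. The second follows from Markov's inequality, since $\mathbb E[|e_i|^{-1}\mathbf 1\{|e_i|\ge m^{-1.05}\}]=O(\log m)$.

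For (E3), consider the sets $S$ obtained by fixing the label (inlier or outlier) and intersecting at most three half-spaces in $(a,y)$. This class has VC dimension $O(n)$. Let $\mathbb P_m$ be the empirical measure and $\nu=n\log m/m$. The Vapnik–Chervonenkis relative deviation inequalities [15, Thm 5.1] and Sauer's lemma show that, w.h.p., every such $S$ satisfies

$$|\mathbb P_m(S)-\mathbb P(S)|\le C\big(\sqrt{\nu\,\mathbb P(S)}+\nu\big). \tag{14}$$

Let $J$ be the event that the sample has a given label and that $s=a^\top x-y$ lies in a given interval. Let $v$ be a unit vector and $j\in\{1,2\}$. Apply (14) to $J\cap\{\pm a^\top v>h^{1/j}\}$ and integrate over $h\in(0,M^j)$. Larger $h$ contribute nothing to the empirical mean by (E1), and at most $\zeta$ to the expectation. Since $M^4\nu\le\zeta$,

$$\big|(\mathbb P_m-\mathbb P)\big[\mathbf 1_J\,(a^\top v)^j\big]\big|\le C\big(\sqrt{\zeta\,\mathbb P(J)}+\zeta\big). \tag{15}$$

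Write $w=\int_0^1\mathbf 1\{|s|<\epsilon\ell^{-1/q}\}\,d\ell$ and integrate (15) with $j=2$. For inliers use $\mathbb P(J)\le1$. For outliers, $s$ has density at most $1/\sigma$, so $\mathbb P(J)\le C\epsilon\ell^{-1/q}$. This proves the two matrix bounds.

Finally, $|ws|\le\epsilon$. For $0<\ell<\epsilon$, the set $\{ws>\ell\}$ is the interval $\ell<s<(\epsilon^q/\ell)^{1/(q-1)}$. As $1/(q-1)\ge1$, its probability for an outlier is at most $C\epsilon^q/\ell$. The same holds for $\{ws<-\ell\}$. Integrating (15) with $j=1$ over $\ell\in(0,\epsilon)$ gives the bound for $\hat b$. □

From now on we work on the event of Lemma 5.

We record some properties of the population quantities. By (8) and (9), $\|H_{\rm out}\|\le C\epsilon$ and $\|b\|\le C\epsilon^q$. Also $H_{\rm out}\succeq c\epsilon I$ when $\|x\|\le2\theta$ and $\epsilon$ is bounded. As functions of $x$,

$$H_{\rm in},\ H_{\rm out},\ b\quad\text{are Lipschitz with constants}\quad C/\epsilon,\ C\epsilon,\ C\epsilon^q. \tag{16}$$

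For $H_{\rm in}$ this holds because $\varphi$ is Lipschitz. For the other two, use (9) and $\tau\ge\sigma$, noting that $|u\varphi'(u)|\le q\varphi(u)$ implies the same inequality for $D$ and $D_0$.

**Lemma 6.** *Let $\epsilon\le1$ and $U=\max\{1,\|z\|/\epsilon\}$.*

*(i) $\hat H\succeq cU^{-q}I$, and $\|z^+\|\le CU^q\big(\epsilon^q+U\epsilon^2+U\epsilon\zeta\big)$.*

*(ii) If $\|x\|\le2\theta$, then $\|z^+-z\|\le C\max\{\epsilon,m^{-0.6}\}^{(q-1)/2}$.*

*(iii) For any fixed schedule and fixed $t$, $\|x_t-\bar x_t\|=O(m^{-1/3})$.*

*Proof.* For $h\ge\epsilon$ we have

$$\varphi(|s|/\epsilon)\ge(\epsilon/h)^q\varphi(|s|/h). \tag{17}$$

(i) Take $h=U\epsilon\ge\|z\|$. At smoothing level $h$, (E3) gives $\hat H_{\rm in}\succeq((1-\eta)D(1)-o(1))I$, so (17) yields the first claim. By (E3), $\|\hat H_{\rm out}\|\le C(\epsilon+\zeta)$ and $\|\hat b\|\le C(\epsilon^q+\epsilon\zeta)$. Now apply (2).

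(ii) Take $h=\max\{\epsilon,m^{-0.6}\}$. Since $\zeta=o(h)$, at level $h$ we have $\hat H_{\rm out}\succeq chI$. By (17), $\hat H\succeq c\epsilon^qh^{1-q}I$ at level $\epsilon$.

Let $\Delta=z^+-z$ and $W=\operatorname{diag}(w_i)$. The vector $W^{1/2}A\Delta$ is an orthogonal projection of $-W^{1/2}s$. Therefore, using (E1),

$$\Delta^\top\hat H\Delta\le\frac1m\sum_iw_is_i^2\le\frac{\epsilon^q}m\sum_i(1+s_i^2)\le C\epsilon^q.$$

Thus $\|\Delta\|^2\le Ch^{q-1}$.

(iii) The case $t=0$ is in (E1). The induction step follows from (2), (E3), (16) and $H\succeq c\epsilon_tI$ at $\bar x_t$. □

## D. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Put

$$z_t=x_t-x^*,\qquad U_t=\max\{1,\|z_t\|/\epsilon_t\},\qquad \kappa=\beta^{1/(q-1)},\qquad \omega=\min\{p,0.01\}.$$

Take $\epsilon_0<\min\{1,1/\kappa\}$. For $t\ge t_0$ we have $\kappa\epsilon_{t+1}=(\kappa\epsilon_t)^q$. Let $t_1$ be the first time with $\epsilon_{t_1}<m^{-1.2/q}$. Then $t_1>t_0$ and $t_1=O(\log\log m)$.

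**Step 1: $U_t\le C\epsilon_t^{-\omega}$ for $t\le t_1$.**

*Case $p=0$.* By Lemma 4, $r_t/\epsilon_t$ is bounded. Let $d_t=\|x_t-\bar x_t\|/\epsilon_t$, and suppose $t<t_1$ and $d_t\le1$. Then $U_t\le C$ and $\sqrt{\zeta/\epsilon_t}\le m^{-1/30}$.

Compare (2) at $x_t$ with its population version at $\bar x_t$. Both matrices have bounded inverses, and the population right side has norm at most $C\epsilon_t^2$. By (E3) and (16), the matrices differ by at most $C(d_t+m^{-1/30})$, and the right sides differ by at most $C\epsilon_t^2(d_t+m^{-1/30})$. Since $\epsilon_{t+1}\ge\beta\epsilon_t^2$,

$$d_{t+1}\le C(d_t+m^{-1/30}).$$

We have $d_0=O(m^{-1/3})$ and $C^{t_1}=(\log m)^{O(1)}$. Induction gives $d_t=o(1)$, and hence $U_t\le C$, for all $t\le t_1$.

*Case $p>0$.* Lemma 6(iii) covers $t\le t_0$, and together with Lemma 4 it gives $U_{t_0}\le2$. Let $C_1$ be the constant $C$ of Lemma 6(i). Choose $K\ge\max\{1,\kappa^{-\omega}\}$ with $K^{q-1}\ge3C_1/\beta$, and require $\epsilon_0$ to be so small that $2K\le(\kappa\epsilon_0)^{-\omega}$. We claim

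$$KU_t\le(\kappa\epsilon_t)^{-\omega}\qquad(t_0\le t\le t_1).$$

This holds at $t_0$. If it holds at some $t<t_1$, then $U_t\le\epsilon_t^{-\omega}$, so $U_t\epsilon_t^2\le\epsilon_t^q$. Also $\epsilon_t^{q-1+\omega}\ge m^{-0.612}\ge\zeta$, so $U_t\epsilon_t\zeta\le\epsilon_t^q$. Lemma 6(i) now gives $U_{t+1}\le K^{q-1}U_t^q$. Therefore $KU_{t+1}\le(KU_t)^q\le(\kappa\epsilon_{t+1})^{-\omega}$, as claimed.

**Step 2: one iteration passes below the smallest outlier.** Put $R_t=\max\{\|z_t\|,\epsilon_t\}$. By Step 1 and Lemma 6(i),

$$R_{t_1+1}\le C\big(\epsilon_{t_1}^{q-0.03}+\epsilon_{t_1}^{0.97}\zeta\big)\le C\big(m^{-1.164}+m^{-1.24}\big)\le m^{-1.15}.$$

**Step 3: the remaining iterations.** Suppose $R_t\le m^{-1.15}$. By (E1) and (E2), every outlier has $|a_i^\top z_t|\le2m^{-1.1}\le|e_i|/2$, so $w_i\le(2\epsilon_t/|e_i|)^q$. For a unit vector $v$, Hölder's inequality gives

$$\frac1m\sum_{\rm out}\frac{|a_i^\top v|}{|e_i|^{q-1}}\le\Big(\frac1m\sum_{\rm out}\frac{|a_i^\top v|}{|e_i|}\Big)^{q-1}\Big(\frac1m\sum_{\rm out}|a_i^\top v|\Big)^{2-q}\le C(M\log^2m)^{q-1}.$$

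By Lemma 6(i), $\|\hat H^{-1}\|\le C(R_t/\epsilon_t)^q$. The first equality in (2) then yields $\|z_{t+1}\|\le C(M\log^2m)^{q-1}R_t^q$. With $\Lambda=m^{0.06}$, and since $\epsilon_{t+1}\le\beta R_t^q$, we obtain

$$\Lambda R_{t+1}\le(\Lambda R_t)^q.$$

In particular $R_{t+1}\le R_t$, so this inequality holds for all $t>t_1$. Moreover,

$$\kappa\epsilon_{t_1+1}=(\kappa\epsilon_{t_1-1})^{q^2}\ge cm^{-2.4},\qquad\text{so}\qquad \Lambda R_{t_1+1}\le m^{-1.09}\le(\kappa\epsilon_{t_1+1})^{1/3}.$$

Hence $R_t\le(\kappa\epsilon_t)^{1/3}$ for all $t>t_1$. Together with Step 1, $\|z_t\|\le C(\kappa\epsilon_t)^{1/3}$ for all $t$. Since $\kappa\epsilon_t=(\kappa\epsilon_0)^{q^{t-t_0}}$ for $t\ge t_0$, this proves (6). □

*Proof of Proposition 1.* Suppose $\|z\|\le\epsilon$ and $m^{-0.6}\le\epsilon\le\epsilon_0$. By (8), (9), (E3) and $\|x\|/\tau^2\le1/(2\sigma)$,

$$\hat H\succeq\big((1-\eta)D(1)-o(1)\big)I,\quad \|\hat H_{\rm out}\|\le\Big(\frac{4\eta}{\sqrt{2\pi}\sigma}+o(1)\Big)\epsilon,\quad \|\hat b\|\le\Big(\frac\eta{2\sigma}+o(1)\Big)\epsilon^2 .$$

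As $D(1)=1-\sqrt{2/\pi}\,\exp(-1/2)>0.516$, equation (2) gives

$$\|z^+\|\le(4.07\lambda/\sigma+o(1))\epsilon^2\le\beta\epsilon^2.$$

Thus $U_t=1$ for all $t\le t_1$. Steps 2 and 3 above apply with $t_0=0$. □

## E. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By Lemma 3, $c_0:=\inf_tr_t$ lies in $(0,\theta)$. With $C$ from Lemma 6(ii), fix $t_2$ such that $\epsilon_{t_2}\le1$ and $C\sum_{t\ge t_2}\epsilon_t^{(1-p)/2}\le c_0/4$. By Lemma 6(iii), $\|x_t-\bar x_t\|\le c_0/8$ for all $t\le t_2$.

Let $t_2\le t\le m^{(1-p)/4}$. As long as the earlier iterates have norm at most $2\theta$, Lemma 6(ii) gives

$$\|x_t-\bar x_{t_2}\|\le\frac{c_0}8+\frac{c_0}4+Cm^{(1-p)/4}\,m^{-0.3(1-p)}\le\frac{c_0}2 .$$

This bound implies $\|x_t\|\le2\theta$, so by induction it holds over the whole range. Since $\|\bar x_{t_2}-x^*\|\ge c_0$, we conclude that $\|x_t-x^*\|\ge c_0/2$ for all $t\le m^{(1-p)/4}$. □

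*Proof of Theorem 3.* The proof of Lemma 1 applies unchanged, and so does the second limit in (8). The function $u^2\varphi(u)$ is bounded, so $u^2D(u)$ is bounded, and it tends to $L$ by dominated convergence. With $q=2$, this gives (11) and every bound in (10) except the lower bound on $Q$.

That lower bound was used only for Lemma 2(ii), which we reprove. If $D(r/\epsilon)\le\lambda P$, then $r^+\ge r/2$. Otherwise, since $D(u)\le\min\{1,Cu^{-2}\}\le C/u$,

$$r^+\ge\frac{\lambda Pr}{2D(r/\epsilon)}\ge cr^2.$$

So Lemma 2 holds with $q=2$, and the proof of Lemma 3 in case (b) gives $\inf_tr_t>0$. When $B_0=0$, the lower bound on $u_{t+1}$ there uses only $Q\ge0$.

For fixed $n$ and $\epsilon$, the uniform law of large numbers shows that $\hat H_{\rm in},\hat H_{\rm out},\hat b$ converge in probability to their continuous expectations, uniformly on compact sets of $x$. Since $H$ is invertible, induction gives $\|x_t-\bar x_t\|\to0$ in probability for each fixed $t$. This proves (i).

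For (ii), choose $u_*$ with $G(u_*)<\beta u_*$, and take $\epsilon_*<1/\beta$ so small that (13) holds for all $\epsilon\le\epsilon_*$ and $r\le u_*\epsilon$. □
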